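\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gradient conjugate priors in one-parameter exponential families: global convergence of the population dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning a prior by gradient ascent on the predictive log-likelihood, as in the gradient conjugate prior (GCP) update and in parametric empirical Bayes. The objective is not concave, and it can stay finite as the prior collapses to atoms. We assume that the data follow a mixture of a regular one-parameter exponential family and analyze the population dynamics. Consider priors on a compact interval whose log-density is a polynomial of degree at most $k$. Under a support condition and an integrability condition on the family, we prove that the learned prior converges from every initial point, for every true prior on that interval. The true prior is recovered if it belongs to the model or consists of at most $k/2$ atoms. Any other limit crosses the true prior at least $k+1$ times. For a smooth true log-density, this gives a uniform error bound independent of the noise level. For the classical, untruncated conjugate priors, we prove global recovery of point masses and of conjugate priors, provided the family has at least three support points and the set of hyperparameters is open. This last statement fails for an explicit two-parameter family.
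\end{abstract}

\tableofcontents

\section{Introduction}

Many statistical procedures learn a prior from data by maximizing the likelihood of the predictive distribution. Examples are parametric empirical Bayes~\cite{Morris}, Efron's $g$-modeling~\cite{Efron}, in which the log-density of the prior is expanded in a finite basis, and neural networks whose outputs are the parameters of a conjugate prior~\cite{GS,Amini}. Gurevich and Stuke~\cite{GS} arrived at this objective through a modification of the Bayes rule, the \emph{gradient conjugate prior (GCP) update}, and treated the update as a dynamical system. For Gaussian data and a normal-gamma prior, they proved that the system has no equilibrium and that, once the mean is learned, the predictive distribution tends to the ground truth. Their proof uses inequalities for special functions. They studied contaminated Gaussian data in~\cite{GS2}, and left other ground truth distributions and priors open~\cite[Sec.~7, item~4]{GS}.

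Two things could go wrong in general. The loss is not convex, so the update could stop at a false equilibrium. The loss can also remain finite when the prior degenerates, so the parameters could run to infinity while the prior collapses to a wrong discrete measure. We describe the equilibria and rule out such a collapse for \emph{mixtures of regular one-parameter exponential families}. In the following summary, $k$ is the number of the prior's parameters, the observations take at least $k+1$ values, and the update is averaged over the data distribution.

\begin{enumerate}
\item Let the priors live on a compact interval and have log-densities in an analytic Chebyshev space, such as the polynomials of degree at most $k$. Assume an integrability condition, which is automatic for normal means, Poisson and binomial data. Then \emph{the learned prior converges from every initial point, whatever the true prior on that interval is} (Theorem~\ref{thMain}). The limit is the true prior if the latter belongs to the model or consists of at most $k/2$ atoms.

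\item In the same setting, \emph{a limit different from the true prior crosses it at least $k+1$ times} (Theorem~\ref{thEq}). Thus a learned polynomial interpolates a smooth true log-density. The resulting error bound does not depend on how noisy the observations are (Corollary~\ref{corInterp}).

\item For the untruncated conjugate priors of Diaconis and Ylvisaker~\cite{DY}, with an open set of hyperparameters, \emph{point masses and conjugate priors are recovered from every initial point} (Theorem~\ref{thConj}).

\item The restriction to one parameter is essential. There is a two-parameter exponential family in which the conjugate update stays away from the ground truth for an open set of initial points (Theorem~\ref{thDim}).
\end{enumerate}

On a compact interval we also obtain a consequence for finite samples from a well-specified model, and one for networks whose tangent kernel stays bounded and nondegenerate (Corollaries~\ref{corSample} and~\ref{corNet}).

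Earlier global results concern particular models. Levin and Reeds~\cite{LR} proved that the compound multinomial likelihood is unimodal in its concentration parameter, and also treated the negative binomial likelihood. Their results concern arbitrary samples and are not contained in ours. For Gaussian mixtures, population EM converges from almost every initial point in the case of two balanced components~\cite{XHM,DTZ}, while bad local maxima can occur for three components with fixed weights~\cite{Jin}. For univariate Gaussian mixtures with free weights and enough fitted components, it was recently shown that every suboptimal stationary point is a strict saddle~\cite{EM26}. Statistical rates for log-density expansions in inverse problems are studied in~\cite{KooChung}. We know of no earlier theorem that gives global convergence for exponential families of priors with a general likelihood, an arbitrary number of parameters and an arbitrary true prior.

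Our description of the equilibria uses the variation diminishing property of the Laplace transform~\cite{Karlin}. This tool was used in~\cite{LR}, in Shaked's two-crossing theorem~\cite{Shaked}, and in the work of Lindsay and Roeder on the gradient function of a mixture likelihood~\cite{LindsayRoeder,Lindsay}. The main new step is a \emph{gradient inequality at infinity} (Lemma~\ref{lKey}). Inequalities of this form were studied for semialgebraic functions in~\cite{DG}. Our loss is not semialgebraic, and we prove a one-sided version directly. The passage from a gradient inequality to convergence follows {\L}ojasiewicz~\cite{Loj,AMA}.

Section~\ref{secMot} introduces the model and the dynamical system, and Sec.~\ref{secEq} describes its equilibria. Section~\ref{secMain} contains the main theorem. Untruncated conjugate priors are treated in Sec.~\ref{secConj} and the two-parameter example in Sec.~\ref{secDim}. Section~\ref{secConcl} lists open questions. The longer proofs of lemmas are given in Appendices~\ref{appReg}--\ref{appConj}.

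\section{Motivation}\label{secMot}

\subsection{Exponential families and their priors}

Let $\lambda$ be a $\sigma$-finite measure on $\bbR$ with support $Y$. Consider the densities
\[
p(y|\theta)=e^{\theta y-\psi(\theta)},\qquad \psi(\theta)=\ln\int e^{\theta y}\,d\lambda(y),\qquad \theta\in\Theta:=\{\psi<\infty\},
\]
with respect to $\lambda$. Fix an interval $K\subset\Theta$. A probability measure $\pi$ on $K$ has the predictive density $p_\pi(y):=\int p(y|\theta)\,d\pi(\theta)$.

Throughout, the ground truth density is $q=p_{\pi_*}$ for an unknown probability measure $\pi_*$ on $K$, the \emph{true prior}. The setting of~\cite{GS} corresponds to a point mass $\pi_*$. The loss is the Kullback--Leibler divergence
\[
F(\pi):=\int q\ln\frac{q}{p_\pi}\,d\lambda .
\]
We minimize it over the priors
\[
d\pi_\eta(\theta)\propto e^{\eta\cdot u(\theta)}h(\theta)\,d\theta,\qquad u=(u_1,\dots,u_k),\quad \theta\in K,\quad \eta\in\cH,
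\]
where $k\ge1$ and $\cH\subset\bbR^k$ is the set on which the right-hand side is integrable. We write $F(\eta)$ for $F(\pi_\eta)$.

\begin{condition}\label{cLik}
The set $\Theta$ is a nonempty open interval, and $Y$ has at least $k+1$ points.
\end{condition}

With fewer support points, the predictive distribution would have fewer than $k$ degrees of freedom. We assume Condition~\ref{cLik} everywhere except in Sec.~\ref{secDim}, together with one of the next two conditions.

\begin{condition}[compact interval]\label{cComp}
We have $K=[a,b]$ with $a<b$ and $[3a-2b,\,3b-2a]\subset\Theta$. The function $h$ is smooth and positive on $K$. The functions $u_i$ are real-analytic near $K$, and the Wronskians $W(1,u_1,\dots,u_m)$, $m=1,\dots,k$, do not vanish on $K$.
\end{condition}

Here $\cH=\bbR^k$. The inclusion is the integrability condition mentioned above. It holds automatically if $\Theta=\bbR$. One can take $u=(\theta,\dots,\theta^k)$, which is $g$-modeling with a polynomial basis, or $u=(\theta,-\psi)$, which gives truncated conjugate priors.

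\begin{condition}[classical conjugate priors]\label{cConj}
We have $K=\Theta$, $h=1$, $k=2$, $u=(\theta,-\psi(\theta))$ and $\eta=(\tau,n)$. The set $\cH$ is open, and $F$ is finite on $\cH$.
\end{condition}

The set $\cH$ is open for the normal, Poisson, binomial, negative binomial and gamma families. The loss is finite if $\pi_*$ has compact support in $\Theta$, since then $|\ln(q/p_{\pi_\eta})|$ is $q$-integrable. It is also finite if $\pi_*=\pi_{\eta_*}$, since then $F(\eta)\le D_{\rm KL}(\pi_{\eta_*}\|\pi_\eta)$.

Put $U_m:={\rm span}(1,u_1,\dots,u_m)$ and $U:=U_k$. The Wronskians do not vanish under either condition. By~\cite[Ch.~XI, Sec.~1]{KS}, this implies the Chebyshev property:
\begin{equation}\label{eqCheb}
\text{a nonzero element of $U_m$ has at most $m$ zeros in $K$, counted with multiplicity.}
\end{equation}
Since $\dim U_m=m+1$, any $m\le k$ prescribed zeros in $K$, counted with multiplicity, are exactly the zeros of some element of $U_m$.

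\subsection{The GCP update and its dynamical system}

Given an observation $y$, the GCP update freezes the posterior and makes a gradient step in $\eta$ for $D_{\rm KL}(\text{posterior}\,\|\,\pi_\eta)$. By~\cite[Lemma~2.1]{GS}, this is a gradient ascent step for $\ln p_{\pi_\eta}(y)$. The posterior of $\pi$, averaged over $y\sim q$, equals $(1+s_\pi)\pi$, where
\begin{equation}\label{eqS}
s_\pi(\theta):=\int\Big(\frac{q(y)}{p_\pi(y)}-1\Big)p(y|\theta)\,d\lambda(y),\qquad \int s_\pi\,d\pi=0 .
\end{equation}
In mixture theory, $s_\pi$ is called the gradient function~\cite{Lindsay}.

\begin{lemma}\label{lGrad}
Let Condition~\ref{cComp} or~\ref{cConj} hold. Then $F\in C^1(\cH)$ and
\[
\nabla F(\eta)=-\int u\,s_{\pi_\eta}\,d\pi_\eta,
\]
where the integral converges absolutely.
\end{lemma}
\begin{proof}
See Appendix~\ref{appReg}.
\end{proof}

The population dynamics is $\dot\eta=-\nabla F(\eta)$, and its \emph{equilibria} are the zeros of $\nabla F$. We allow a wider class of trajectories.

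\begin{definition}\label{defTraj}
A \emph{descent trajectory} is a locally absolutely continuous curve $\eta:[0,\infty)\to\cH$ such that, for some $c_1,c_2>0$ and almost all $t$,
\[
-\nabla F(\eta)\cdot\dot\eta\ge c_1|\nabla F(\eta)|^2,\qquad |\dot\eta|\le c_2|\nabla F(\eta)|.
\]
\end{definition}

Along such a trajectory, $F$ decreases to a limit $F_\infty\ge0$, and
\begin{equation}\label{eqDescent}
\int_0^\infty|\nabla F|^2\,dt<\infty,\qquad |\nabla F|\,|\dot\eta|\le-\frac{c_2}{c_1}\,\frac{dF}{dt}.
\end{equation}
If $F=F_\infty$ at a finite time, the trajectory is constant from then on. Below, $c$ and $C$ denote positive constants that may change from line to line.

\begin{remark}
Definition~\ref{defTraj} covers $\dot\eta=-G(t)\nabla F(\eta)$ for symmetric matrices $G(t)$ with eigenvalues in $[c_1,c_2]$. Under Condition~\ref{cComp}, it also covers the discrete update $\eta_{\rm new}=\eta-\ell\nabla F(\eta)$ with $0<\ell\le1/(2M)$, $M:=\max_K|u|^2$, after linear interpolation. Indeed, $\nabla^2F$ is the prior covariance of $u$ minus its mean posterior covariance, so $\|\nabla^2F\|\le M$. During one step, the gradient therefore changes by at most half its length.
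\end{remark}

\section{Equilibria}\label{secEq}

\subsection{Crossings of the true prior}

\begin{definition}
A signed measure on $\bbR$ has \emph{at most $j$ sign changes} if $\bbR$ splits into at most $j+1$ intervals, single points allowed, on each of which the measure is nonnegative or nonpositive. Otherwise it has \emph{at least $j+1$ sign changes}.

The \emph{index} $\ind\pi$ of a finitely supported measure on $K$ is twice the number of its atoms in the interior of $K$, plus the number of its atoms at endpoints of $K$. For all other measures, $\ind\pi=\infty$.
\end{definition}

Splitting $K$ into the atoms of one measure and the gaps between them, we see that, for probability measures on $K$,
\begin{equation}\label{eqInd}
\pi-\pi'\ \text{has at most}\ \min(\ind\pi,\ind\pi')\ \text{sign changes}.
\end{equation}

\begin{theorem}\label{thEq}
Let Condition~\ref{cLik} and one of Conditions~\ref{cComp} and~\ref{cConj} hold.
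\begin{enumerate}
\item If $\eta$ is an equilibrium, then either $\pi_\eta=\pi_*$, or $\pi_*-\pi_\eta$ has at least $k+1$ sign changes.
\item If $\pi_*=\pi_{\eta_*}$, then $\eta_*$ is the only equilibrium.
\item If $\ind\pi_*\le k$, then there is no equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}
For Gaussian data with known mean, half the squared residual follows a gamma family, and the conjugate predictive distributions correspond to Student's t. Item~3 then gives the absence of equilibria proved in~\cite[Lemmas~3.2 and~3.4]{GS}.
\end{remark}

\subsection{Zeros of the gradient function. Proof of Theorem~\ref{thEq}}

We use the classical rule of signs~\cite{Karlin}. \emph{Let a nonzero signed measure $\xi$ have at most $j$ sign changes. On an interval of absolute convergence, $f(t)=\int e^{tx}d\xi(x)$ has at most $j$ zeros, interior zeros being counted with multiplicity.}

Let us recall the proof. The claim is clear if $\xi$ has one sign. Otherwise, let $x_0$ separate the first two intervals of a shortest splitting. The measure $(x-x_0)\xi$ is nonzero and has at most $j-1$ sign changes. Its transform is $e^{tx_0}(e^{-tx_0}f)'$, so Rolle's theorem completes the induction.

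Let $Y^\circ$ be the interval from $\inf Y$ to $\sup Y$, with an endpoint included only if it is an atom of $\lambda$. It carries $\lambda$ and contains at least $k+1$ points of $Y$. For $y\in Y^\circ$, the function $p(y|\cdot)$ is bounded on $\Theta$. Hence every $p_\pi$ is finite, positive and continuous on $Y^\circ$.

\begin{lemma}\label{lZeros}
Let $\pi\ne\pi_*$ be a probability measure on $K$, and let $\pi_*-\pi$ have at most $j\le k$ sign changes. Then $F(\pi)>0$. If Condition~\ref{cComp} holds, or if Condition~\ref{cConj} holds and $\pi=\pi_\eta$, then $s_\pi$ has at most $j$ zeros in $K$, counted with multiplicity.
\end{lemma}
\begin{proof}
The function $q-p_\pi$ is the transform of $e^{-\psi}(\pi_*-\pi)$, so it has at most $j$ zeros in $Y^\circ$. Since $Y^\circ$ contains more than $j$ points of $Y$, the measure $(q/p_\pi-1)\lambda$ is nonzero. This gives $F(\pi)>0$. The same measure has at most $j$ sign changes, and its transform is $e^\psi s_\pi$.

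It remains to check that this transform converges on an open interval containing $K$. Under Condition~\ref{cComp}, this follows from $q/p_\pi\le Ce^{(b-a)|y|}$. Under Condition~\ref{cConj}, $1+s_\pi$ is $\pi$-integrable and hence finite almost everywhere on $\Theta$. The set of convergence is an interval, so it contains $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thEq}]
\textit{Item 1.} Suppose that $\pi=\pi_\eta\ne\pi_*$ and that $\pi_*-\pi$ has at most $k$ sign changes. By Lemma~\ref{lZeros} and~\eqref{eqCheb}, some $Q\in U$ has exactly the zeros of $s_\pi$, with the same multiplicities. Then $Qs_\pi$ has one sign and finitely many zeros, so $\int Qs_\pi\,d\pi\ne0$. By~\eqref{eqS} and Lemma~\ref{lGrad}, $\eta$ is not an equilibrium.

\textit{Item 2.} The point $\eta_*$ minimizes $F$. For $\eta\ne\eta_*$, the function $\ln(d\pi_*/d\pi_\eta)$ is a nonzero element of $U$ and has at most $k$ zeros. Now apply item~1.

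\textit{Item 3} follows from item~1 and~\eqref{eqInd}.
\end{proof}

\section{Dynamics on a compact interval}\label{secMain}

\subsection{Global convergence}

Under Condition~\ref{cComp}, the loss is bounded on $\bbR^k$. Thus it is not convex unless it is constant, and its decrease alone does not keep a trajectory bounded. The following theorem is our main result.

\begin{theorem}\label{thMain}
Let Conditions~\ref{cLik} and~\ref{cComp} hold. Let $\pi_*$ be any probability measure on $[a,b]$, and let $\eta(t)$ be any descent trajectory.
\begin{enumerate}
\item If $\ind\pi_*>k$, then $\eta(t)$ has finite length and converges to an equilibrium.
\item If $\pi_*=\pi_{\eta_*}$, then $|\eta(t)-\eta_*|\le Ce^{-ct}$, with constants that may depend on the trajectory.
\item If $\ind\pi_*\le k$, then $|\eta(t)|\to\infty$, $F(\eta(t))\to0$, and $\pi_{\eta(t)}\to\pi_*$ weakly.
\end{enumerate}
\end{theorem}

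In particular, the learned prior degenerates only when the true prior is discrete, and then it finds all the atoms and their weights. No initial points are excluded. For a smooth true prior, the limit satisfies the following bound.

\begin{corollary}\label{corInterp}
In Theorem~\ref{thMain}, let $u=(\theta,\dots,\theta^k)$ and $d\pi_*=e^{g}h\,d\theta$ with $g\in C^{k+1}[a,b]$. Then every equilibrium $\eta$, and hence the limit of every descent trajectory, satisfies
\begin{equation}\label{eqInterp}
\max_{[a,b]}\Big|\ln\frac{d\pi_\eta}{d\pi_*}\Big|\le\frac{(b-a)^{k+1}}{(k+1)!}\,\max_{[a,b]}|g^{(k+1)}| .
\end{equation}
\end{corollary}
\begin{proof}
Write $d\pi_\eta=e^Ph\,d\theta$, where $\deg P\le k$. By Theorem~\ref{thEq}, $P$ agrees with $g$ at $k+1$ distinct points. The remainder formula for Lagrange interpolation gives~\eqref{eqInterp}.
\end{proof}

\begin{remark}
The right-hand side of~\eqref{eqInterp} does not involve the likelihood. In Gaussian deconvolution, for example, it is the same for every noise variance. If $g$ is entire, it decays faster than any geometric sequence in $k$. The bound concerns the bias only: the sampling error does depend on the noise.
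\end{remark}

The next two corollaries are proved after the theorem.

\begin{corollary}\label{corSample}
Let Conditions~\ref{cLik} and~\ref{cComp} hold and $\pi_*=\pi_{\eta_*}$. Let $y_1,y_2,\dots$ be independent with density $q$, and fix an initial point. Almost surely, for all large $N$, the function
\[
F_N(\eta):=-\frac1N\sum_{i=1}^N\ln p_{\pi_\eta}(y_i)
\]
has a unique global minimizer $\hat\eta_N$, and the flow $\dot\eta=-\nabla F_N$ from that initial point converges to $\hat\eta_N$. Moreover, $\hat\eta_N\to\eta_*$ almost surely.
\end{corollary}

\begin{corollary}\label{corNet}
Let Conditions~\ref{cLik} and~\ref{cComp} hold. Consider finitely many inputs $x_i$, with true priors of index greater than $k$ and corresponding losses $F_i$. Let the weights $w(t)$, $t\ge0$, of a continuously differentiable network $\eta(x,w)$ follow the gradient flow of $\sum_iF_i(\eta(x_i,w))$. Let $J(t)$ be the Jacobian of all the outputs with respect to the weights. If the eigenvalues of $JJ^T$ stay in a compact subset of $(0,\infty)$, then each $\eta(x_i,w(t))$ converges to an equilibrium of $F_i$.
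\end{corollary}

\subsection{Dynamics at infinity. Proof of Theorem~\ref{thMain}}

Let $\cP$ be the compact space of probability measures on $K$ with the weak topology.

\begin{lemma}\label{lReg}
Let Condition~\ref{cComp} hold.
\begin{enumerate}
\item The loss $F$ is continuous on $\cP$, and $F(\eta)$ is real-analytic. The function $F(\sum_iw_i\delta_{\theta_i})$ is real-analytic in positive weights and distinct locations.
\item All $s_\pi$ are holomorphic in one complex neighborhood $\Omega$ of $K$. They depend continuously on $\pi\in\cP$ in the uniform norm on $\Omega$.
\item If $|\int f\,d(\pi-\pi')|\le A\|f\|_{C^2(K)}$ for all $f\in C^2(K)$, then $\sup_\Omega|s_\pi-s_{\pi'}|\le CA$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appReg}.
\end{proof}

The {\L}ojasiewicz inequality~\cite{Loj} states that, if $\Phi$ is real-analytic near $z_0$, there are $c>0$ and $\gamma\in(0,1)$ such that
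\begin{equation}\label{eqLoj}
|\nabla\Phi(z)|\ge c\,|\Phi(z)-\Phi(z_0)|^\gamma\quad\text{for $z$ near $z_0$}.
\end{equation}
The next lemma replaces it when the prior degenerates. We write $x_+=\max(x,0)$.

\begin{lemma}\label{lKey}
Let Conditions~\ref{cLik} and~\ref{cComp} hold. Suppose that $|\eta_j|\to\infty$ and $\pi_{\eta_j}\to\nu$ in $\cP$. Then $\ind\nu\le k$. If $\nu\ne\pi_*$, there are $c>0$ and $\gamma\in(0,1)$ such that, along a subsequence,
\begin{equation}\label{eqKey}
|\eta_j|\,|\nabla F(\eta_j)|\ge c\,\big(F(\eta_j)-F(\nu)\big)_+^{\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appKey}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
{\bf 1.} Assume that
\begin{equation}\label{eqNoSeq}
\text{there is no sequence $t_j\to\infty$ with $|\eta(t_j)|\to\infty$ and $\pi_{\eta(t_j)}\to\pi_*$.}
\end{equation}
We show that the trajectory has finite length. We may suppose that $E(t):=F(\eta(t))-F_\infty$ is positive for all $t$. We claim that, for some $\gamma\in(0,1)$ and all large $t$,
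\begin{equation}\label{eqUniform}
(1+|\eta|)\,|\nabla F(\eta)|\ge E^\gamma .
\end{equation}
If not, there are $t_j\to\infty$ at which the left-hand side is less than $E(t_j)^{1-1/j}$. Along a subsequence, either $\eta(t_j)$ converges, or it tends to infinity and the priors converge to some $\nu\ne\pi_*$. By~\eqref{eqLoj} or~\eqref{eqKey}, respectively, the left-hand side is at least $cE(t_j)^{\gamma'}$ along a further subsequence, with $\gamma'<1$. Since $E(t_j)\to0$, this is a contradiction.

By~\eqref{eqDescent} and~\eqref{eqUniform},
\begin{equation}\label{eqLength}
\frac{|\dot\eta|}{1+|\eta|}\le-CE^{-\gamma}\dot E
\end{equation}
for almost all large $t$. The right-hand side is integrable. Hence $\ln(1+|\eta|)$ is bounded, and then $|\dot\eta|$ is integrable. The limit of $\eta(t)$ is an equilibrium by~\eqref{eqDescent}.

{\bf 2.} If $\ind\pi_*>k$, then~\eqref{eqNoSeq} holds by the first assertion of Lemma~\ref{lKey}. This proves item~1.

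{\bf 3.} Let $\pi_*=\pi_{\eta_*}$. Then $\eta(t)\to\eta_*$ by item~1 and Theorem~\ref{thEq}. For $v\ne0$, put $Q=v\cdot u-\int v\cdot u\,d\pi_*$. The law of total variance gives
\[
v^T\nabla^2F(\eta_*)v=\int\frac1{q(y)}\Big(\int Q(\theta)p(y|\theta)\,d\pi_*(\theta)\Big)^2d\lambda(y).
\]
By~\eqref{eqCheb} and the rule of signs, the inner integral has at most $k$ zeros. Hence $\nabla^2F(\eta_*)$ is positive definite. For large $t$, we obtain $dF/dt\le-cF$ and $F\ge c|\eta-\eta_*|^2$, which proves item~2.

{\bf 4.} Let $\ind\pi_*\le k$. There is no equilibrium, so~\eqref{eqNoSeq} fails and $F_\infty=0$. Every weak limit point $\nu$ of the priors has $F(\nu)=0$. By~\eqref{eqInd} and Lemma~\ref{lZeros}, $\nu=\pi_*$. Thus $\pi_{\eta(t)}\to\pi_*$. Since $\pi_*$ is discrete, $|\eta(t)|\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corSample}]
The function $\ln p_\pi(y)$ is continuous in $\pi\in\cP$ and bounded in modulus by $C(1+|y|)$. Its first three derivatives in $\eta$ are differences of cumulants of $u$, so they are uniformly bounded. We apply the uniform law of large numbers. Almost surely, $F_N\to F+{\rm const}$ uniformly on $\bbR^k$, and the first two derivatives converge uniformly on compact sets.

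Let $B$ be an open ball around $\eta_*$ on which $\nabla^2F\ge cI$. The infimum of $F$ outside $B$ is positive. Indeed, a limit of priors $\pi_\eta$ with $\eta\notin B$ either has the same form or has index at most $k$, and Lemma~\ref{lZeros} applies in both cases. Hence, for large $N$, $F_N$ is strongly convex on $B$ and has a unique global minimizer $\hat\eta_N$, which tends to $\eta_*$.

The population flow comes arbitrarily close to $\eta_*$ in finite time. By Gronwall's inequality, so does the flow of $F_N$ for large $N$. From then on, strong convexity makes its distance to $\hat\eta_N$ decrease to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corNet}]
The vector of all outputs is a descent trajectory for $\sum_iF_i$, with $G=JJ^T$. We repeat step~1 of the proof of Theorem~\ref{thMain}. Choose the subsequence so that each output converges, or tends to infinity with weakly convergent priors. In the second case, the limit has index at most $k$ and so differs from the true prior. Along this subsequence, $E\le\sum_i(F_i-\lim F_i)_+$. Applying~\eqref{eqLoj} or~\eqref{eqKey} to each term gives the same contradiction as before. Thus~\eqref{eqUniform} and~\eqref{eqLength} hold for the sum.
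\end{proof}

\section{Dynamics of classical conjugate priors}\label{secConj}

\subsection{Global convergence}

We now remove the truncation in the conjugate case. The prior may lose mass at the ends of $\Theta$, and $q$ may have heavy tails. We do not assume that $q$ has finite moments.

\begin{theorem}\label{thConj}
Let Conditions~\ref{cLik} and~\ref{cConj} hold, and let $\eta(t)=(\tau(t),n(t))$ be any descent trajectory.
\begin{enumerate}
\item If $\pi_*=\delta_{\theta_*}$, then $n(t)\to\infty$, $\tau(t)/n(t)\to\psi'(\theta_*)$, and $F(\eta(t))\to0$.
\item If $\pi_*$ is not a point mass, then $\eta(t)$ stays in a compact subset of $\cH$, and all its limit points are equilibria.
\item If $\pi_*=\pi_{\eta_*}$, then $\eta(t)\to\eta_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Item~1 is the counterpart of~\cite[Theorem~3.2]{GS} for a general one-parameter family. The flow in~\cite{GS} uses redundant coordinates, whereas ours uses the natural parameters of the prior.
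\end{remark}

\subsection{Degenerating priors. Proof of Theorem~\ref{thConj}}

The next two lemmas assume Conditions~\ref{cLik} and~\ref{cConj}. They are proved in Appendix~\ref{appConj}.

\begin{lemma}\label{lSub}
Let $F(\eta_j)$ be bounded. Then a subsequence either converges in $\cH$ or satisfies, for some $\hat\theta\in\Theta$,
\begin{equation}\label{eqSecond}
n_j\to\infty,\qquad \tau_j/n_j\to\psi'(\hat\theta),\qquad F(\delta_{\hat\theta})\le\liminf F(\eta_j).
\end{equation}
\end{lemma}

\begin{lemma}\label{lKey2}
Let~\eqref{eqSecond} hold, and let $F(\eta_j)$ tend from above to a finite $F_\infty>0$. Then, for some $c>0$ and all large $j$,
\[
n_j|\nabla F(\eta_j)|\ge c\,\big(F(\eta_j)-F_\infty\big)^{1/2}.
\]
\end{lemma}

In particular, solutions of $\dot\eta=-\nabla F$ exist for all $t\ge0$. They are bounded on finite time intervals because $\int|\dot\eta|^2dt\le F(\eta(0))$, and Lemma~\ref{lSub} then keeps them away from $\partial\cH$.

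\begin{proof}[Proof of Theorem~\ref{thConj}]
{\bf 1.} Suppose that $F_\infty>0$. Arguing by subsequences, we obtain from the two lemmas that $|\eta||\nabla F|\ge c(F-F_\infty)^{1/2}$ whenever $t$ and $|\eta(t)|$ are both large. As in~\eqref{eqLength}, $|\eta(t)|$ is bounded. By Lemma~\ref{lSub}, the trajectory is precompact in $\cH$.

Along a precompact trajectory, $|\nabla F|^2$ is uniformly continuous in $t$ and integrable. Hence it tends to zero, and all limit points are equilibria.

{\bf 2.} Suppose that the trajectory is not precompact. Then $F_\infty=0$, and Lemma~\ref{lSub} gives $\hat\theta$ with $F(\delta_{\hat\theta})=0$. By~\eqref{eqInd} and Lemma~\ref{lZeros}, $\pi_*=\delta_{\hat\theta}$. This proves item~2. Item~3 now follows from Theorem~\ref{thEq}.

{\bf 3.} Let $\pi_*=\delta_{\theta_*}$. There is no equilibrium, so step~1 gives $F_\infty=0$. Since $F>0$ on $\cH$, no sequence $\eta(t_j)$ with $t_j\to\infty$ converges in $\cH$. Each such sequence therefore has a subsequence satisfying~\eqref{eqSecond}, necessarily with $\hat\theta=\theta_*$. This proves item~1.
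\end{proof}

\section{Role of the dimension}\label{secDim}

For $y,\theta\in\bbR^2$, the conjugate priors are proportional to $e^{\tau\cdot\theta-n\psi(\theta)}d\theta$. The loss and the descent trajectories are defined as before. Put
\[
O_1=\{(\pm3,0),(0,\pm3)\},\qquad O_2=\{(\pm2,\pm2)\},
\]
\[
\lambda_\varepsilon=\varepsilon\delta_0+(1-\varepsilon)\Big(\frac16\sum_{y\in O_1}\delta_y+\frac1{12}\sum_{y\in O_2}\delta_y\Big).
\]

\begin{theorem}\label{thDim}
Let $\varepsilon>0$ be sufficiently small. Consider the exponential family generated by $\lambda_\varepsilon$, and let $\pi_*=\delta_0$. Then $\inf F=0$, but every descent trajectory starting in a certain nonempty open set stays bounded and has $F_\infty>0$. The same holds if $\pi_*$ is the conjugate prior with $\tau=0$ and a sufficiently large $n$.
\end{theorem}
\begin{proof}
By~\cite[Theorems~1 and~2]{DY}, the prior is proper exactly when $n>0$ and $\tau/n$ is interior to the convex hull of $O_1\cup O_2$. The predictive mean is then $\tau/n$. The predictive density with respect to $\lambda_\varepsilon$ is $\rho_\eta(y)=\int e^{\theta\cdot y-\psi(\theta)}d\pi_\eta$.

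{\bf 1.} Let $\varepsilon=0$ and $\tau=0$. By symmetry, $\rho_\eta$ is constant on each of $O_1$ and $O_2$. Let $M(n)$ be the predictive probability of $O_1$. The predictive distribution equals $\lambda_0$ if and only if $M(n)=2/3$.

The covariance of $\lambda_0$ is $vI$ with $v>0$. As $n\to\infty$, Laplace's method gives
\[
\rho_\eta(y)=1+\frac{|y|^2/v-2}{2n}+o(1/n).
\]
We have $|y|^2=9$ on $O_1$ and $|y|^2=8$ on $O_2$. Hence $M(n)>2/3$ for large $n$.

For $n\to0$, substitute $\theta=z/n$. Then $n\psi(z/n)\to H(z):=\max(3|z|_\infty,2|z|_1)$ uniformly. The probability of $O_1$ under the parameter $z/n$ tends almost everywhere to the indicator of the cone $3|z|_\infty>2|z|_1$. Since $H$ is homogeneous, $M(n)$ tends to the fraction of the area of $\{H\le1\}$ lying in that cone. In the sector $0\le z_2\le z_1$, the boundary of $\{H\le1\}$ joins $(1/3,0)$, $(1/3,1/6)$ and $(1/4,1/4)$. The two triangles with apex at the origin have areas $1/36$ and $1/48$. Thus $M(n)\to4/7<2/3$.

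The function $M$ is analytic, so $M=2/3$ has an isolated root $n_0$. Every zero of $F$ has $\tau=0$, because the means must agree. Hence $\eta_0=(0,n_0)$ is an isolated zero of $F$. For a small closed ball $B$ around it,
\begin{equation}\label{eqTrap}
F(\eta_0)<\min_{\partial B}F .
\end{equation}

{\bf 2.} The loss is continuous in $(\varepsilon,\eta)$, so~\eqref{eqTrap} persists for small $\varepsilon>0$. The function $\rho_\eta$ is strictly convex on the segment from $(-3,0)$ to $(3,0)$. It cannot equal $1$ at both ends and at the origin, so $\min_BF>0$. By~\eqref{eqTrap}, trajectories starting near $\eta_0$ never leave $B$. On the other hand, $F(0,n)\to0$ as $n\to\infty$.

Finally, the predictive distribution of $\pi_{(0,n)}$ tends to $\lambda_\varepsilon$ as $n\to\infty$. If we take it as the ground truth, with $n$ large, both~\eqref{eqTrap} and $\min_BF>0$ persist.
\end{proof}

\section{Conclusion}\label{secConcl}

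We have shown that the convergence found in~\cite{GS} for Gaussian data is a general property of one-parameter exponential families, under the conditions of Sec.~\ref{secMot}. The gradient function has no more zeros than there are crossings between the current and the true prior. At finite parameter values, this forces an equilibrium to interpolate the true prior. At infinity, it implies that spreading out a wrong stationary discrete prior lowers the loss, which leads to the gradient inequality.

The following questions remain open here.
\begin{enumerate}
\item Population EM has the same fixed points in $\cH$ as the GCP update, so Theorem~\ref{thEq} applies to it. Its steps need not satisfy Definition~\ref{defTraj} near infinity, and we have not proved its global convergence.
\item Theorem~\ref{thMain} does not cover spline bases or unbounded intervals.
\item Our arguments give no explicit bound on the time needed to approach the limit, or on the sample size in Corollary~\ref{corSample}.
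\item Theorem~\ref{thDim} raises the question of which multiparameter families have no false equilibria.
\end{enumerate}

\appendix

\section{Regularity of the loss: proofs of Lemmas~\ref{lGrad} and~\ref{lReg}}\label{appReg}

\begin{proof}[Proof of Lemma~\ref{lGrad}]
For $y\in Y^\circ$, write $\ln p_{\pi_\eta}(y)=L_y(\eta)-L(\eta)$, where
\[
L_y(\eta)=\ln\int_Kp(y|\theta)e^{\eta\cdot u}h\,d\theta,\qquad L(\eta)=\ln\int_Ke^{\eta\cdot u}h\,d\theta .
\]
Both functions are smooth and convex on $\cH$. Their gradients are the posterior and prior means of $u$. Since $F$ is finite, the differences $L_y(\eta)-L_y(\eta')$ are $q$-integrable. By convexity, finitely many such differences dominate $|\nabla L_y|$ locally in $\eta$. Hence $F\in C^1$ and $\nabla F=\nabla L-\int q\,\nabla L_y\,d\lambda$.

The stated formula follows by Fubini's theorem. This is immediate for compact $K$. Under Condition~\ref{cConj}, let $D\ge0$ be the difference between $\psi$ and one of its tangent lines. Then $D\in U$, so its posterior mean is $q$-integrable. Strict convexity of $\psi$ gives $|u|\le C(1+D)$, which yields absolute convergence.
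\end{proof}

\begin{proof}[Proof of Lemma~\ref{lReg}]
For all $\pi\in\cP$,
\begin{equation}\label{eqBounds}
c\min(e^{ay},e^{by})\le p_\pi(y)\le C\max(e^{ay},e^{by}),
\end{equation}
and $p_\pi(y)$ is continuous in $\pi$. Dominated convergence gives the continuity of $F$ and item~2.

Under the hypothesis of item~3, $|p_\pi-p_{\pi'}|\le CA(1+y^2)\max(e^{ay},e^{by})$. We have
\[
s_\pi(\theta)-s_{\pi'}(\theta)=\int\frac{q\,(p_{\pi'}-p_\pi)}{p_\pi p_{\pi'}}\,p(y|\theta)\,d\lambda .
\]
By~\eqref{eqBounds}, the fraction is at most $CA(1+y^2)e^{2(b-a)|y|}$ in modulus. Since $[3a-2b,3b-2a]$ lies in the open set $\Theta$, item~3 follows for a sufficiently small $\Omega$.

For analyticity, it suffices to extend $\ln p_\pi(y)$ holomorphically to a complex neighborhood of the parameters that is independent of $y$, with the bound $C(1+|y|)$.

For $\pi_\eta$, take $|{\rm Im}\,\eta\cdot u|\le1$ on $K$. The integrals defining $L_y$ and $L$ then have arguments in $[-1,1]$. Their moduli lie between $\cos1$ and $1$ times their values at ${\rm Re}\,\eta$.

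For a finite mixture, choose $y_0$ large. For $y>y_0$, the term with the largest location exceeds twice the sum of the other terms in modulus. The same holds for the smallest location if $y<-y_0$. For $|y|\le y_0$, the sum stays close to its positive value at the real parameters. In each case the required logarithm exists.
\end{proof}

\section{Gradient inequality at infinity: proof of Lemma~\ref{lKey}}\label{appKey}

We pass to subsequences freely and omit the index $j$. Put
\[
R=|\eta_j|,\qquad P=\eta_j\cdot u,\qquad \pi=\pi_{\eta_j},\qquad s=s_\pi,\qquad E=F(\pi)-F(\nu).
\]
Limits refer to $j\to\infty$, and constants do not depend on $j$. By~\eqref{eqS} and Lemma~\ref{lGrad}, every bounded sequence $Q\in U$ satisfies
\begin{equation}\label{eqTest}
\Big|\int Qs\,d\pi\Big|\le C|\nabla F| .
\end{equation}

{\bf 1. The limit prior.} We may assume that $\eta_j/R$ converges. Then $P/R\to P_\infty$, a nonconstant element of $U$. Let $Z$ be the set of its maximum points in $K$. On every compact subset of $K\setminus Z$, the density of $\pi$ is at most $Ce^{-cR}$. Hence $\nu$ is supported on $Z$.

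The function $P_\infty-\max P_\infty\in U$ vanishes on $Z$, to order at least two at interior points. By~\eqref{eqCheb}, $I:=\ind\nu\le k$. Denote the atoms of $\nu$ by $\theta_1,\dots,\theta_r$.

From now on, $\nu\ne\pi_*$. By~\eqref{eqInd} and Lemma~\ref{lZeros}, $F(\nu)>0$ and
\begin{equation}\label{eqZerosNu}
s_\nu\ \text{has at most $I$ zeros in $K$, counted with multiplicity.}
\end{equation}
Since $E\to0$, inequality~\eqref{eqKey} holds trivially along a subsequence unless
\begin{equation}\label{eqAssume}
E>0\ \text{for large $j$},\qquad R|\nabla F|\to0 .
\end{equation}
We assume~\eqref{eqAssume}.

{\bf 2. Test functions.} We use the following fact.

\emph{Let real monic polynomials $\omega$ of degree $m\le k$ converge to a polynomial $\omega_\infty$ with all its zeros in $K$. Then there is a bounded sequence $Q=\omega\chi\in U$, where $\chi$ is holomorphic and converges uniformly near $K$ to a function positive on $K$.}

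For $m=0$, take $Q=1$. Let $m\ge1$. The quotient and the remainder of a holomorphic function upon division by $\omega$ depend continuously on $\omega$, by the Cauchy integral formula. By~\eqref{eqCheb}, the remainder map for $\omega_\infty$ is an isomorphism from $U_{m-1}$ onto the real polynomials of degree less than $m$. The same is then true for $\omega$. Subtract from $u_m$ the element of $U_{m-1}$ with the same remainder. This gives $Q=\omega\chi$, converging to a nonzero element of $U_m$. By~\eqref{eqCheb}, the limit of $\chi$ has no zero in $K$. Changing the sign if necessary proves the fact.

By Lemma~\ref{lReg}, $s\to s_\nu$ uniformly on $\Omega$. Hurwitz's theorem gives a factorization
\begin{equation}\label{eqFactor}
s=\omega\sigma .
\end{equation}
Here $\omega$ is the real monic polynomial formed from those complex zeros of $s$ that tend to the zeros of $s_\nu$ in $K$. The factor $\sigma$ converges to a function with no zero in $K$. By~\eqref{eqZerosNu}, $\deg\omega\le k$. Using $Q=\omega\chi$ in~\eqref{eqTest}, we obtain $\int s^2d\pi\le C|\nabla F|$. Therefore
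\begin{equation}\label{eqL2}
R\int s^2\,d\pi\to0 .
\end{equation}

{\bf 3. The sign of $s_\nu$.} By~\eqref{eqL2}, $s_\nu(\theta_i)=0$ for all $i$. Let $\theta_i$ be an interior atom. Take a smooth cut-off function $\zeta$, equal to $1$ near $\theta_i$ and supported in a small neighborhood of $\theta_i$. Integration by parts gives
\[
\int\zeta^2(P')^2\,d\pi=-\int\frac{(\zeta^2P'h)'}{h}\,d\pi\le CR .
\]
Hence, for smooth $f$,
\begin{equation}\label{eqCR}
\Big|\int\frac{(\zeta fh)'}{h}\,d\pi\Big|^2=\Big|\int\zeta fP'\,d\pi\Big|^2\le CR\int_{{\rm supp}\,\zeta}f^2\,d\pi .
\end{equation}
Taking $f=s$ and using~\eqref{eqL2}, we find $s_\nu'(\theta_i)=0$.

We have now found $I$ zeros of $s_\nu$. By~\eqref{eqZerosNu}, there are no others. The zeros at interior atoms are exactly double, and those at endpoint atoms are simple. In particular, $s_\nu$ has one sign on $K$. Since
\[
\int s_\nu\,d\pi_*=\int\frac{(q-p_\nu)^2}{p_\nu}\,d\lambda>0,
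\]
we conclude that $s_\nu>0$ away from the atoms.

{\bf 4. Comparison with a finite mixture.} Choose disjoint closed intervals $J_i\subset K$ that are relative neighborhoods of the atoms. For an interior atom, we require that $J_i\subset(a,b)$, that $s_\nu''>0$ on $J_i$, and that $\theta_i$ be the only zero of $P_\infty'$ in $J_i$. For an endpoint atom, we require $s_\nu'\ne0$ on $J_i$. Put $J_0=K\setminus\bigcup_{i\ge1}J_i$.

For an interior atom, let $\bar\theta_i$ be the conditional mean of $\pi$ on $J_i$. For an endpoint atom, let $\bar\theta_i=\theta_i$. Define
\[
\bar\nu=\sum_{i=1}^rw_i\delta_{\bar\theta_i},\qquad w_i=\frac{\pi(J_i)}{1-\pi(J_0)},
\]
\[
A=\pi(J_0)+\sum_{\rm interior}\int_{J_i}(\theta-\bar\theta_i)^2\,d\pi+\sum_{\rm endpoint}\int_{J_i}|\theta-\theta_i|\,d\pi .
\]
Then $A\to0$, and the weights and locations of $\bar\nu$ tend to those of $\nu$. Taylor's formula gives
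\begin{equation}\label{eqTaylor}
\Big|\int f\,d(\pi-\bar\nu)\Big|\le CA\,\|f\|_{C^2(K)} .
\end{equation}
If there is an interior atom, we apply~\eqref{eqCR} with $f=\theta-\bar\theta_i$ and ${\rm supp}\,\zeta\subset J_i$. The left-hand side tends to $\nu(\{\theta_i\})^2$, so
\begin{equation}\label{eqAlower}
A\ge c/R .
\end{equation}

The inequality $\ln x\le x-1$ and~\eqref{eqS} yield
\begin{align*}
F(\bar\nu)-F(\pi)&\ge\int s\,d(\pi-\bar\nu)\\
&=\sum_{i=1}^r\int_{J_i}\big(s-s(\bar\theta_i)\big)\,d\pi+\int_{J_0}s\,d\pi-\pi(J_0)\sum_{i=1}^rw_is(\bar\theta_i).
\end{align*}
For large $j$, we have $s''\ge c$ on the interior intervals, $s-s(\theta_i)\ge c|\theta-\theta_i|$ on the endpoint intervals, and $s\ge c$ on $J_0$. Also $s(\bar\theta_i)\to0$. Hence the right-hand side is at least $cA$, and
\begin{equation}\label{eqGain}
F(\bar\nu)-F(\nu)\ge E+cA>0 .
\end{equation}

Regard $F(\bar\nu)$ as an analytic function of the weights, constrained to sum to one, and of the interior locations. By~\eqref{eqGain}, there is at least one free variable. The partial derivatives are differences of the numbers $s_{\bar\nu}(\bar\theta_i)$, and the numbers $-w_is_{\bar\nu}'(\bar\theta_i)$. By~\eqref{eqTaylor} and Lemma~\ref{lReg}, $\|s_{\bar\nu}-s\|_{C^1(K)}\le CA$. Thus~\eqref{eqLoj} and~\eqref{eqGain} give, for some $\gamma\in(0,1)$,
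\begin{equation}\label{eqLower}
\sum_{i=1}^r|s(\bar\theta_i)|+\sum_{\rm interior}|s'(\bar\theta_i)|\ge c(E+A)^\gamma-CA .
\end{equation}
It remains to bound the left-hand side by $C(R|\nabla F|+A)$.

{\bf 5. The weights.} Since $r\le k$, property~\eqref{eqCheb} provides a bounded sequence $Q\in U$ equal to $1$ at $\bar\theta_i$ and to $0$ at the other atoms of $\bar\nu$. By~\eqref{eqTest} and~\eqref{eqTaylor},
\begin{equation}\label{eqWeights}
|s(\bar\theta_i)|\le C(|\nabla F|+A).
\end{equation}

{\bf 6. The locations.} Fix an interior atom $\theta_i$. We construct a test function that is a smooth multiple of $P'/R$ on $J_i$ and has the sign of $s$ elsewhere.

Let $m$ be the order of the zero of $P_\infty'$ at $\theta_i$. It is odd, because $\theta_i$ is a maximum point. The function $P_\infty-\max P_\infty$ has a zero of order $m+1$ at $\theta_i$, and at least $I-2$ zeros at the other atoms. Hence
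\begin{equation}\label{eqCount}
m+1+(I-2)\le k .
\end{equation}
Near $J_i$, Hurwitz's theorem gives $P'/R=\beta\kappa$. Here $\beta$ is a real monic polynomial tending to $(\theta-\theta_i)^m$, and $\kappa$ converges to a holomorphic function with no zero in $J_i$.

In~\eqref{eqFactor}, write $\omega=\omega_1\omega_2$. The monic quadratic $\omega_1$ collects the two zeros near $\theta_i$, and $\deg\omega_2=I-2$. Let $z$ be one of the two endpoints of $J_i$. By~\eqref{eqCount} and step~2, there is a bounded sequence
\[
Q={\rm sgn}(\sigma)\,\beta\cdot(\theta-z)\cdot\omega_2\,\chi\in U,\qquad \chi>0\ \text{on }K.
\]
Outside $J_i$, we have $\omega_1>0$, and $\beta\cdot(\theta-z)>0$ because $m$ is odd. Consequently,
\begin{equation}\label{eqOutside}
Qs=\beta\cdot(\theta-z)\cdot\omega_1\omega_2^2\,|\sigma|\,\chi\ge0\quad\text{on }K\setminus J_i .
\end{equation}

On $J_i$, we have $Q=XP'/R$, where $X={\rm sgn}(\sigma)(\theta-z)\omega_2\chi/\kappa$. The functions $X$ converge with all their derivatives. Their limit at $\theta_i$ is nonzero, and it has opposite signs for the two choices of $z$. Passing to a subsequence, we choose $z$ so that $-X(\bar\theta_i)s'(\bar\theta_i)\ge c|s'(\bar\theta_i)|$.

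The endpoints of $J_i$ are not in $Z$. Integrating by parts and then using Taylor's formula at $\bar\theta_i$, we obtain
\begin{align*}
R\int_{J_i}Qs\,d\pi&=-\int_{J_i}\frac{(Xsh)'}{h}\,d\pi+O(e^{-cR})\\
&=-\pi(J_i)X(\bar\theta_i)s'(\bar\theta_i)+O\big(|s(\bar\theta_i)|+A\big).
\end{align*}
The exponential term was absorbed by~\eqref{eqAlower}. Together with~\eqref{eqTest}, \eqref{eqWeights} and~\eqref{eqOutside}, this gives
\begin{equation}\label{eqLocations}
|s'(\bar\theta_i)|\le C(R|\nabla F|+A).
\end{equation}

By~\eqref{eqLower}, \eqref{eqWeights} and~\eqref{eqLocations}, $R|\nabla F|\ge c(E+A)^\gamma-CA$. Since $A\to0$ and $\gamma<1$, the right-hand side is at least $cE^\gamma$ for large $j$. This proves~\eqref{eqKey}. \qed

\section{Proofs of Lemmas~\ref{lSub} and~\ref{lKey2}}\label{appConj}

\begin{proof}[Proof of Lemma~\ref{lSub}]
{\bf 1.} We first show that no subsequence of the priors can lose all its mass from every compact subset of $\Theta$. Since $Y$ has at least three points, there is a compact set $B$ in the interior of $Y^\circ$ with $0<\lambda(B)<\infty$.

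As $\theta$ tends to an end of $\Theta$, $p(y|\theta)\to0$ uniformly on $B$. At a finite end, this holds because $\psi\to\infty$. At an infinite end, it holds because $\lambda$ has mass on both sides of $B$. A loss of all mass would thus make the predictive probability of $B$ tend to zero. Since $\int_Bq\,d\lambda>0$, we would have $F\to\infty$.

{\bf 2.} Suppose that a subsequence of $\eta_j$ converges to a point outside $\cH$. By Fatou's lemma, the normalizing constants tend to infinity. Then all mass is lost, which is excluded.

Suppose that $|\eta_j|\to\infty$ and $\eta_j/|\eta_j|\to(e_1,e_2)$. If $e_1\theta-e_2\psi$ has no maximum in $\Theta$, all mass is again lost. So it has a maximum point $\hat\theta$, which forces $e_2>0$ and $e_1/e_2=\psi'(\hat\theta)$. The priors are then log-concave and converge weakly to $\delta_{\hat\theta}$. Their predictive densities converge pointwise on $Y^\circ$. Fatou's lemma, applied to $q\ln(q/p_\pi)-q+p_\pi\ge0$, gives the last assertion in~\eqref{eqSecond}.
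\end{proof}

\begin{proof}[Proof of Lemma~\ref{lKey2}]
Omit the index $j$. Put $\mu=\tau/n$, $\theta_\mu=(\psi')^{-1}(\mu)$, $V=\psi''(\theta_\mu)$ and
\[
D(\theta)=\psi(\theta)-\psi(\theta_\mu)-\mu(\theta-\theta_\mu)\ge0 .
\]
Laplace's method gives the following expansions under $\pi_{(n\mu,n)}$, uniformly for $\mu$ in compact subsets of $\psi'(\Theta)$:
\begin{equation}\label{eqLaplace}
\begin{gathered}
\bbE\theta=\theta_\mu+O(n^{-1}),\qquad \bbE D=\frac1{2n}+O(n^{-2}),\\
\Cov(f,g)=\frac{f'(\theta_\mu)g'(\theta_\mu)}{nV}+O(n^{-2}),\qquad f,g\in\{\theta,\psi\}.
\end{gathered}
\end{equation}
The tails are exponentially small because $D$ is strictly convex.

By~\eqref{eqSecond}, $F(\delta_{\hat\theta})\le F_\infty<\infty$. Since $p(\cdot|\hat\theta)$ has an exponential moment, the entropy inequality gives $\bbE_q|y|<\infty$. Put $\bar\mu=\bbE_qy$ and $x=y-\mu$. For a small fixed $c_0>0$, define
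\[
H(x)=\min(x^2,c_0n|x|),\qquad A=\frac{1+\bbE_qH(x)}{n}.
\]
By dominated convergence, $A\to0$.

{\bf 1. The gradient.} Let $g=\pm(\theta-\theta_\mu)+C_0D\in U$, with the sign of $\bar\mu-\mu$. By convexity, a fixed large $C_0$ ensures $g\ge-1$ on $\Theta$. Let $\Delta(y)$ be the posterior mean of $g$ minus its prior mean. By Lemma~\ref{lGrad}, $\bbE_q\Delta\le C|\nabla F|$.

Let $|x|\le c_0n$. Join the prior to the posterior by the parameters $(\tau+ty,n+t)$, $0\le t\le1$. The corresponding ratios $\mu+tx/(n+t)$ stay in a compact subset of $\psi'(\Theta)$. The derivative in $t$ of the mean of $g$ is $\Cov(g,y\theta-\psi)$. Therefore~\eqref{eqLaplace} gives
\[
\Delta(y)=\pm\frac{x}{nV}+O\Big(\frac{1+x^2}{n^2}\Big).
\]
If $|x|>c_0n$, the bound $g\ge-1$ gives $\Delta(y)\ge-2\ge\pm x/(nV)-C|x|/n$. Averaging over $y$, we obtain
\begin{equation}\label{eqGradConj}
n|\nabla F|\ge c|\mu-\bar\mu|-CA .
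\end{equation}
This proves the lemma if $\psi'(\hat\theta)\ne\bar\mu$. From now on, $\psi'(\hat\theta)=\bar\mu$, so that $\mu\to\bar\mu$.

{\bf 2. The loss.} Put
\[
\Lambda(x)=\ln\frac{p_{\pi_\eta}(y)}{p(y|\theta_\mu)}=\ln\int e^{x(\theta-\theta_\mu)-D}\,d\pi_\eta .
\]
Since $\theta\mapsto F(\delta_\theta)$ is smooth and minimal at $\hat\theta$,
\begin{equation}\label{eqLossConj}
F(\eta)=F(\delta_{\theta_\mu})-\bbE_q\Lambda\le F(\delta_{\hat\theta})+C(\mu-\bar\mu)^2-\bbE_q\Lambda .
\end{equation}
The function $\Lambda$ is convex, and $\Lambda''$ is the posterior variance of $\theta$. By Jensen's inequality and~\eqref{eqLaplace}, $\Lambda(0)\ge-1/(2n)-O(n^{-2})$ and $\Lambda'(0)=O(1/n)$. Given $\varkappa\in(0,1)$, we can choose $c_0$ so small that $\Lambda''\ge\varkappa/(nV)$ for $|x|\le c_0n$ and large $j$. Integrating twice and using $\bbE_qx\to0$, we find
\begin{equation}\label{eqLambda}
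2n\,\bbE_q\Lambda\ge\frac{\varkappa}{V}\,\bbE_qH(x)-1-o(1).
\end{equation}
If $\pi_*$ were a point mass, it would equal $\delta_{\hat\theta}$, since the means agree. Then~\eqref{eqLossConj} and~\eqref{eqLambda} would give $F_\infty=0$. So $\pi_*$ is not a point mass.

{\bf 3. Overdispersion.} We claim that $\Var_qy>\psi''(\hat\theta)$. The argument is Shaked's~\cite{Shaked}. We may assume that the variance is finite.

The function $f=q/p(\cdot|\hat\theta)-1$ is strictly convex on $Y^\circ$. Hence there is a polynomial $\omega$, either of degree at most one or monic of degree two, such that $\omega f>0$ on $Y^\circ$ except at two points at most. Since $Y^\circ$ contains three points of $Y$,
\[
\int\omega(y)\big(q(y)-p(y|\hat\theta)\big)\,d\lambda>0 .
\]
The two distributions have the same mean. Thus $\omega$ is quadratic, and the integral equals $\Var_qy-\psi''(\hat\theta)$. This proves the claim.

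{\bf 4.} Choose $\varkappa<1$ with $\varkappa\Var_qy>\psi''(\hat\theta)$. By Fatou's lemma, $\liminf\bbE_qH(x)\ge\Var_qy$. So~\eqref{eqLambda} gives $\bbE_q\Lambda\ge cA$, and~\eqref{eqLossConj} yields
\[
0\le F(\eta)-F_\infty\le C(\mu-\bar\mu)^2-cA .
\]
In particular, $A\le C(\mu-\bar\mu)^2$. For large $j$, inequality~\eqref{eqGradConj} now gives
\[
n|\nabla F|\ge c|\mu-\bar\mu|\ge c\,\big(F(\eta)-F_\infty\big)^{1/2}. \qedhere
\]
\end{proof}

\end{document}
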